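# Joint Selection of Jump Points and Bandwidth for Spline Smoothers: The Cost at Typical Noise Levels

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regression function with jumps can be estimated by cutting the design into segments and smoothing each segment. We study the accuracy lost when the cuts and the bandwidth are chosen from the data. The errors are independent, identically distributed and sub-Gaussian, and their variance $\sigma^2$ is known or estimated at the root-$n$ rate. No further condition is placed on the regression function. For boundary-corrected discrete splines on an equally spaced design, we minimize a penalized $C_p$ criterion exactly by dynamic programming. The result attains the mean average square error of every choice of $q$ cuts and a common bandwidth from a grid, with leading constant one, up to $O(\sigma^2(q+1)n^{-1}\log n)$. This holds on average over $\sigma$ in any interval $[\sigma_0,2\sigma_0]$. An example shows that the theorem fails for every selection rule if the average is removed. Without cuts, we bound the averaged excess error of $C_p$ for every Tikhonov smoother and every design. For general ordered linear smoothers, averaging turns the square root in Kneip's bound into a cube root, and this exponent is attained.

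*Key words and phrases:* Bandwidth selection, discontinuous regression function, Mallows' $C_p$, mean average square error, oracle inequality, ordered linear smoother.

## 1. Introduction

A smoother needs a bandwidth. If the regression function may jump, it also needs a list of points across which it should not average. Both have to be taken from the data. The cost of doing so is the amount by which the resulting error exceeds the smallest mean average square error (MASE) available.

Härdle, Hall, and Marron (1988) determined this cost for cross-validation and related criteria when the function has two derivatives. Wu and Chu (1993) did so for a smooth function plus a fixed step function. They treated both the smoother that ignores the jumps and the smoother that is cut at estimated jump points. For the latter, the jumps are well separated and their number is known or overestimated.

Their two theorems have something in common. The optimal MASE is of order $n^{-1/2}$ in the first and $n^{-4/5}$ in the second. Yet when their limits (3.5) and (3.10) are multiplied by the optimal MASE, the regression function cancels. In both cases the excess is asymptotically $\sigma^2/n$ times a kernel constant times a $\chi_1^2$ variable. This suggests that the cost of selection has little to do with smoothness. Is it of parametric size for an arbitrary function? Does it remain so when the number and positions of the cuts are also selected?

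The available general bounds are much larger. Let $\nu$ be the optimal MASE in units of $\sigma^2/n$. For ordered linear smoothers, Kneip (1994) bounded the excess error of Mallows' (1973) $C_p$ by a multiple of $(1+\nu)^{1/2}$ units. Bounds for selection in larger families have leading constant greater than one (Arlot and Bach (2009), Baraud, Giraud, and Huet (2014)). Optimizing that constant, where possible, leaves a term of order $(\nu q\log n)^{1/2}$ for $q$ cuts.

Remainders free of $\nu$ are known for convex combinations of smoothers (Bellec (2018), Bellec and Yang (2019)). Those procedures return neither a bandwidth nor a segmentation, and here they would have one weight for each of exponentially many candidates. For functions with finitely many jumps, Oudshoorn (1998) obtained first order minimax efficiency. Methods that combine smoothing with jumps include those of Pein (2021), Storath and Weinmann (2024), and Pelagatti et al. (2026).

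We show that, for the smoothers defined in Section 2, the square root terms arise only at a thin set of noise levels. Assume sub-Gaussian errors and a root-$n$ variance estimate, fix any regression function, and average over $\sigma\in[\sigma_0,2\sigma_0]$. In units of $\sigma^2/n$, the costs are then as follows.

- For splines, ridge regression and all other Tikhonov smoothers, $C_p$ costs at most a constant, plus a constant for each doubling of the optimal smoothing parameter over a slightly larger interval of noise levels.
- For any ordered family, $C_p$ costs $O((1+\nu)^{1/3})$.
- For discrete splines on an equally spaced design, selecting the cuts and a common bandwidth together costs $O((q+1)\log n)$ relative to any choice with $q$ cuts.

The third statement is the main result. Its proof has two parts. First, a change of noise level tilts the MASE linearly in the variance, so two candidates with different variances cannot remain nearly tied. That a linear tilt stabilizes a minimizer is a familiar idea in optimization; see, for example, Kalai and Vempala (2005). Second, the tilt does not separate segmentations with equal variance, and these must be handled differently. By passing to the union of two sets of cuts, we show that all nearly optimal bias vectors lie close to one curve indexed by the bandwidth.

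Section 2 defines the estimators and Section 3 states the results. Section 4 gives two examples concerning their sharpness. The proofs are in Section 5.

## 2. Regression Settings

The observations are

$$Y_i=m(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

at fixed design points. Write $\theta=(m(x_1),\dots,m(x_n))^T$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the $L^4$ norm of a random variable. For a linear estimator $MY$, put

$$d_A=n^{-1}\|MY-\theta\|^2,\qquad d_M=E\,d_A .$$

These are functions of the parameters of $M$. Evaluated at selected parameters, both are random.

We first describe selection without cuts. Let $\mathcal U\subset\mathbb R$ be compact. A family $S_u$, $u\in\mathcal U$, is *ordered* if the $S_u$ are symmetric and share an orthonormal eigenbasis, with eigenvalues $s_k(u)\in[0,1]$ that are continuous and nondecreasing in $u$. Given a variance estimate $\hat\sigma^2$, let $\hat u$ be a measurable minimizer of

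$$\|Y-S_uY\|^2+2\hat\sigma^2\operatorname{tr}S_u .\tag{2.2}$$

Its normalized regret is

$$\operatorname{reg}(\sigma)=\frac n{\sigma^2}\,E\Big[\big\{d_M(\hat u)-\min_u d_M(u)\big\}+\big\{d_A(\hat u)-\min_u d_A(u)\big\}\Big].\tag{2.3}$$

The first difference is the one studied by Wu and Chu (1993). The expectation of the second is at least $Ed_A(\hat u)-\min d_M$, the quantity in Kneip's bound.

The main example is a *Tikhonov family* $(I+\lambda\Omega)^{-1}$, $\lambda\in\Lambda$. Here $\Omega\ne0$ is positive semidefinite and $\Lambda\subset(0,\infty)$ is compact. This family is ordered by $u=-\log\lambda$, and we use $u$ and $\lambda$ interchangeably as indices.

We now introduce cuts. Let $x_i=i/n$, and fix an integer $p\ge1$ with $n>2p$. Let $f^T\Omega f$ be the sum of the squared $p$th differences of $f$. Then $S_\lambda=(I+\lambda\Omega)^{-1}$ is the discrete smoothing spline with bandwidth $h=\lambda^{1/(2p)}/n$. For $p=1$ it is, away from the boundary, the kernel smoother with two-sided exponential weights.

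A set $T\subset\{1,\dots,n-1\}$ divides the indices into segments, a cut at $j$ separating $j$ from $j+1$. Call $i$ *interior* if $i-p,\dots,i+p$ all belong to one segment. Define $\hat m_{T,\lambda}$ as the vector $f$ closest to $Y$ among those satisfying

$$f_i+\lambda(\Omega f)_i=Y_i\qquad\text{for every interior }i.\tag{2.4}$$

Thus the spline equation is solved separately on each segment, and its boundary conditions are fitted by least squares.

Let $V_T$ be the space of vectors that vanish at all interior indices. It increases with $T$ and has dimension at most $2p(|T|+1)$. The solutions of (2.4) form the set $S_\lambda Y+S_\lambda V_T$. Hence, if $P=P_{T,\lambda}$ is the orthogonal projection on $S_\lambda V_T$,

$$\hat m_{T,\lambda}=MY,\qquad M=P+(I-P)S_\lambda .\tag{2.5}$$

Since $\|M\|_F^2=\operatorname{tr}S_\lambda^2+\operatorname{rank}P-\|PS_\lambda\|_F^2$, we have

$$\operatorname{tr}S_\lambda^2\le\|M\|_F^2\le\operatorname{tr}S_\lambda^2+2p(|T|+1).\tag{2.6}$$

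Correcting a smoother by regression on its residuals follows Speckman (1988) and Eubank and Speckman (1994). For another way of relaxing the boundary conditions of a spline, see Oehlert (1992).

Given a constant $K$, let $(\hat T,\hat\lambda)$ minimize

$$\|Y-\hat m_{T,\lambda}\|^2+2\hat\sigma^2\operatorname{tr}S_\lambda+K\hat\sigma^2(|T|+1)\log n\tag{2.7}$$

over all $T$ and all $\lambda$ in a grid $\Lambda$.

The first term of (2.7) is a sum over segments. A segment of at most $2p$ points contributes zero. Any other segment contributes the residual sum of squares from regressing $Y-S_\lambda Y$ on the $2p$ solutions of the homogeneous form of (2.4), and cumulative sums give all these contributions. The usual partitioning recursion (see Friedrich et al. (2008)) therefore minimizes (2.7) exactly in $O(n^2)$ arithmetic operations for each $\lambda$.

## 3. Results

The assumptions involve a fixed constant $\kappa$.

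**(A.1)** The $\epsilon_i$ are independent and identically distributed, with mean $0$, variance $1$, and $E\exp(\epsilon_i^2/\kappa^2)\le2$.

**(A.2)** At each noise level considered, $\hat\sigma^2\ge0$ and $\|\hat\sigma^2/\sigma^2-1\|_4\le\kappa n^{-1/2}$.

**(A.3)** The grid $\Lambda$ in (2.7) lies in $[n^{-1},n^{2p}]$ and has at most $n$ points.

The estimate $\hat\sigma^2$ may be computed from the same data. Assumption (A.2) holds trivially when $\sigma$ is known. By (F.1) below it also holds, after enlarging $\kappa$, for Rice's (1984) estimate $\sum(Y_{i+1}-Y_i)^2/(2n-2)$, provided $\sum(\theta_{i+1}-\theta_i)^2\le\sigma^2n^{1/2}$.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and, when cuts are used, on $p$. The first two theorems allow any design.

**Theorem 1.** *Assume (A.1) and (A.2). For a Tikhonov family, let $\lambda_M(\sigma)$ minimize $d_M$ at noise level $\sigma$. Then, for every $\theta\in\mathbb R^n$ and $0<\sigma_0<\sigma_1$,*

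$$\int_{\sigma_0}^{\sigma_1}\operatorname{reg}(\sigma)\frac{d\sigma}\sigma\le C\Big\{1+\log\frac{\sigma_1}{\sigma_0}+\log\frac{\lambda_M(2\sigma_1)}{\lambda_M(\sigma_0/2)}\Big\}.\tag{3.1}$$

**Theorem 2.** *Assume (A.1) and (A.2). For any ordered family, any $\theta\in\mathbb R^n$ and any $\sigma_0>0$, let $\nu$ be the value of $n\sigma^{-2}\min_ud_M(u)$ at $\sigma=\sigma_0$. Then*

$$\int_{\sigma_0}^{2\sigma_0}\operatorname{reg}(\sigma)\frac{d\sigma}\sigma\le C(1+\nu)^{1/3}.\tag{3.2}$$

For joint selection, fix a constant $C_0$ and define the benchmark

$$d^*(\sigma)=\min_{T,\ \lambda\in\Lambda}\Big\{d_M(T,\lambda)+C_0\frac{\sigma^2(|T|+1)\log n}n\Big\}.$$

The normalized excess over this benchmark is

$$\operatorname{exc}(\sigma)=\Big[\frac n{\sigma^2}\Big(\max\big\{Ed_A(\hat T,\hat\lambda),\,Ed_M(\hat T,\hat\lambda)\big\}-d^*(\sigma)\Big)+E|\hat T|\log n\Big]_+ .$$

It covers both measures of error, and it also charges the procedure for each cut that it makes.

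**Theorem 3.** *Assume (A.1)–(A.3), and let $(\hat T,\hat\lambda)$ minimize (2.7). There are constants $K_0$ and $C_1$, depending only on $\kappa$ and $p$, such that the following holds for $K\ge K_0$, $C_0=C_1K$ and every $\theta\in\mathbb R^n$. For every $\sigma_0>0$,*

$$\int_{\sigma_0}^{2\sigma_0}\operatorname{exc}(\sigma)\frac{d\sigma}\sigma\le C\log n.\tag{3.3}$$

*At each individual noise level,*

$$\operatorname{exc}(\sigma)\le C\{nd^*(\sigma)/\sigma^2\}^{1/2}.\tag{3.4}$$

By (3.3) and Markov's inequality, outside a subset of $[\sigma_0,2\sigma_0]$ of logarithmic measure at most $\delta$,

$$Ed_A(\hat T,\hat\lambda)\le\min_{T,\lambda}\Big\{d_M(T,\lambda)+\Big(C_0(|T|+1)+\frac C\delta\Big)\frac{\sigma^2\log n}n\Big\}.$$

**Remark 3.1.** Let $m=r+\psi$, where $\psi$ is a step function with $q$ jumps of any sizes and spacings, and let $T$ be its set of jumps. Then $\Omega\psi\in V_T$, so $(I-S_\lambda)\psi\in S_\lambda V_T$. By (2.5) and (2.6), $d_M(T,\lambda)$ is at most $2p(q+1)\sigma^2/n$ plus the MASE of $\psi+S_\lambda(Y-\psi)$. Theorem 3 thus compares our estimator with an oracle that knows $\psi$ completely and uses the best bandwidth in the grid.

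**Remark 3.2.** Take $p=1$, and suppose $|m''|\le L$ between $q$ jumps, with $T$ the set of jumps. The interior entries of $\Omega\theta$ are at most $Ln^{-2}$ in absolute value. Up to sign, the bias is the shortest vector in $\lambda S_\lambda(\Omega\theta+V_T)$. With the eigenvalues (5.13), this gives

$$d_M(T,\lambda)\le L^2h^4+\sigma^2(h^{-1}+2q+3)/n .$$

So the rate $n^{-4/5}$ is not spoiled by boundary effects. When the oracle MASE has this order, our relative excess is $O((q+1)n^{-1/5}\log n)$ on average over $\sigma$. At a single $\sigma$, (3.4) adds a term $O(n^{-1/10})$. Here $q$ is unknown and may grow with $n$.

**Remark 3.3.** The logarithm in $d^*$ is needed in (3.4). For $p=1$ and $\lambda=n^2$, a step function with $q$ jumps has oracle MASE $O(\sigma^2(q+1)/n)$. With normal errors and $q\ge2$, the minimax MASE over such functions has order $\sigma^2q\log(en/q)/n$. See Theorem 4.1 in the arXiv version of Gao, Han, and Zhang (2020).

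**Remark 3.4.** The averages are taken at fixed $n$. Equivalently, one may fix $\sigma$ and average over the amplitude of $m$. The results concern the $C_p$ criteria (2.2) and (2.7). We do not prove them for leave-one-out cross-validation or for general compactly supported kernels, and we do not claim that $\hat T$ recovers the jumps.

## 4. Two Examples

The first example shows that the cube root in Theorem 2 is attained, already by nested least squares models.

**Proposition 1.** *Let the errors be normal with $\sigma$ known. Let $S_u$ project on the first $u$ coordinates, $u=0,\dots,n$, and let $\theta_i^2=5(1-i/n)$. Then $\nu\le n$, and for all large $n$ we have $\operatorname{reg}(\sigma)\ge cn^{1/3}$ at every $\sigma\in[1,2]$.*

The mechanism is a random walk with parabolic drift, as in Kim and Pollard (1990). For related Brownian approximations to cross-validation, see Maillard (2021).

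The second example shows that the average in (3.3) cannot be removed, and that the order of (3.4) is attained.

**Proposition 2.** *Let $p=1$, let the errors be normal with $\sigma=1$ known, and let the finite grid $\Lambda$ contain $1$ and $n^2$. Fix $C_0$. For all large $n$ and every rule for selecting $(T,\lambda)$ from the data, there is a $\theta$ with $d^*(1)\le12$ and $\operatorname{exc}(1)\ge cn^{1/2}$. Without cuts, the same lower bound holds for $\operatorname{reg}(1)$.*

## 5. Proofs

We divide all observations by $\sigma$ and put $t=\sigma^{-2}$, so that $Y=t^{1/2}\theta+\epsilon$. Write $\zeta=\hat\sigma^2/\sigma^2-1$ and $A_u=I-S_u$. Four known results are used.

**(F.1)** (Whittle (1960).) For a fixed vector $g$ and matrix $M$,
$$\|g^T\epsilon+\epsilon^TM\epsilon-\operatorname{tr}M\|_4\le C(\|g\|+\|M\|_F).$$

**(F.2)** (Sub-Gaussian concentration; see Rudelson and Vershynin (2013).) Let $M$ have rank at most $k$ and operator norm at most one. For $y>0$, each of the events $|g^T\epsilon|>C\|g\|y^{1/2}$ and $\|M\epsilon\|^2>C(k+y)$ has probability at most $2e^{-y}$.

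**(F.3)** (Móricz (1976), Theorem 1.) Suppose $\|Z_j-Z_i\|_4\le e(i,j)$ for $0\le i\le j\le k$. Suppose also that $e^2$ is superadditive, that is, $e(i,j)^2+e(j,l)^2\le e(i,l)^2$ for $i\le j\le l$. Then $\|\max_j|Z_j-Z_0|\|_4\le Ce(0,k)$.

**(F.4)** (Kirszbraun (1934).) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

### 5.1. Stability of the minimizer

Let $b$ and $v$ be nonnegative continuous functions on a compact set. For $t>0$, put $R_t=tb+v$ and fix a minimizer $\alpha_t$. Write

$$v_t=v(\alpha_t),\qquad R_t^*=R_t(\alpha_t),\qquad\Delta_t=R_t-R_t^* .$$

Cover the convex hull of the range of $v$ by finitely many consecutive intervals $J_k$ of positive length, called *cells*. The lengths of neighbouring cells must differ by a factor of at most $9$. With $[y,y']$ denoting the interval between $y$ and $y'$, define

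$$D(y,y')^2=\sum_k\frac{|[y,y']\cap J_k|^2}{|J_k|}.$$

The function $D^2$ is superadditive. Also $D(y,y')=\|\varphi(y)-\varphi(y')\|$, where $\varphi(y)$ has coordinates $|J_k\cap(-\infty,y]|/|J_k|^{1/2}$.

Let $x=|y-y'|>0$, and let $H$ be the total length of the cells that overlap $[y,y']$ in more than a point. Then

$$x^2/H\le D(y,y')^2\le\min(x,\,19x^2/H).\tag{5.1}$$

The lower bound is the Cauchy–Schwarz inequality, and $D^2\le x$ is immediate. If at most two cells are involved, each has length at least $H/10$. If more are involved, the inner cells lie in $[y,y']$ and each outer cell has length at most $9x$, so $H\le19x$. This proves (5.1).

For $a\ge1$, define

$$G_t(a)=\sup\big\{D(v(\alpha),v_t):\ \Delta_t(\alpha)\le aD(v(\alpha),v_t)\big\},\qquad\Gamma_t=\int_1^\infty a^{-4}G_t(a)\,da .$$

Integrals of $\Gamma_t$ over $t$ may be read as upper integrals, since the next proof supplies a measurable majorant.

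**Lemma 1.** *The function $v_t$ is nondecreasing, and $\Gamma_t\le1+(R_t^*)^{1/2}$. If $t_0<t_1$ and $N$ cells meet $[v_{t_0/4},v_{4t_1}]$, then*

$$\int_{t_0}^{t_1}\Gamma_t\frac{dt}t\le C\{\log(t_1/t_0)+N\}.$$

**Proof.** The point $\alpha_t$ minimizes $b+v/t$. Adding the optimality inequalities at $t$ and $t'$ gives $(v_{t'}-v_t)(1/t-1/t')\ge0$, which proves monotonicity.

Take $\alpha$ with $x=|v(\alpha)-v_t|>0$ and $\Delta_t(\alpha)\le aD$, where $D=D(v(\alpha),v_t)$. Then $D^2\le x\le R_t^*+aD$. Hence $D\le a+(R_t^*)^{1/2}$, and the bound on $\Gamma_t$ follows.

For $0<\delta\le1/2$, let $E_t(\delta)=[v_{te^{-2\delta}},v_{te^{2\delta}}]$. We claim that

$$\Delta_t(\alpha)\le\delta x/2\quad\text{implies}\quad|E_t(\delta)\cap[v_t,v(\alpha)]|\ge x/2.\tag{5.2}$$

Suppose $v(\alpha)>v_t$, and put $t'=t/(1-\delta)\le te^{2\delta}$. The point $\alpha_{t'}$ maximizes $\delta(v-v_t)-\Delta_t$. Since $\Delta_t\ge0$,

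$$\delta(v_{t'}-v_t)\ge\delta x-\Delta_t(\alpha)\ge\delta x/2 .$$

If $v(\alpha)<v_t$, argue in the same way with $t'=t/(1+\delta)$. This proves (5.2).

Now take $H$ as in (5.1) for the interval $[v_t,v(\alpha)]$. Choose the integer $l$ with $4^l\le H<4^{l+1}$, and put $\delta_l=10a2^{-l}$. By (5.1), $D\le2^{l+1}$ and $D\le5x2^{-l}$. If $\delta_l>1/2$, then $D\le40a$. Otherwise $\Delta_t(\alpha)\le\delta_lx/2$ and (5.2) applies. Every cell involved has length less than $4^{l+1}$. Therefore

$$G_t(a)\le40a+10\sum_k\ \sum_{l:\ 4^{l+1}>|J_k|,\ \delta_l\le1/2}2^{-l}\,|E_t(\delta_l)\cap J_k|.\tag{5.3}$$

By monotonicity, the values of $\log t$ for which a given point is interior to $E_t(\delta)$ form a set of diameter at most $4\delta$. Fubini's theorem gives

$$\int|E_t(\delta_l)\cap J_k|\,\frac{dt}t\le4\delta_l|J_k|.$$

Thus cell $k$ contributes at most $400a|J_k|\sum_{4^{l+1}>|J_k|}4^{-l}\le Ca$ to the integral of (5.3). For $t\in[t_0,t_1]$, only the $N$ stated cells contribute. Multiplying by $a^{-4}$ and integrating over $a$ completes the proof. ∎

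**Lemma 2.** *Let $Z$ be a continuous process on a compact set $\mathcal U\subset\mathbb R$. Suppose $\|Z(u)-Z(u')\|_4\le e(u,u')$, where $e$ is symmetric and $e^2$ is superadditive. Fix $u^\circ\in\mathcal U$ and a function $\Delta\ge0$ with $\Delta(u^\circ)=0$. Put*
$$g(a)=\sup\{e(u,u^\circ):\Delta(u)\le a\,e(u,u^\circ)\}.$$
*Then*

$$E\sup_u\{|Z(u)-Z(u^\circ)|-\Delta(u)\}\le C\int_1^\infty a^{-4}g(a)\,da .$$

**Proof.** Let $r$ range over the integer powers of $2$. Write $rL_r$ for the supremum of $|Z(u)-Z(u^\circ)|$ over $\{u:e(u,u^\circ)\le r\}$. Apply (F.3) to finite subsets on each side of $u^\circ$, and pass to the limit by continuity. This gives $EL_r^4\le C$. It also shows that points with $e(u,u^\circ)=0$ contribute nothing.

Let $\Delta_r$ be the infimum of $\Delta$ over $\{u:r/2<e(u,u^\circ)\le r\}$, taken to be infinite if the set is empty. The expectation in the lemma is at most

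$$\sum_rE(rL_r-\Delta_r)_+\le\int_0^\infty\min(1,Ca^{-4})\sum_rr\,1\{\Delta_r<ar\}\,da .$$

If $\Delta_r<ar$, then $r\le2g(2a)$. So the inner sum is at most $4g(2a)$. The result follows because $g$ is nondecreasing. ∎

### 5.2. Proofs of Theorems 1 and 2

Take $b(u)=\|A_u\theta\|^2$ and $v(u)=\operatorname{tr}S_u^2$. Then $R_t=nd_M/\sigma^2$; call its minimizer $u_t$. The normalized criterion (2.2) equals $\|\epsilon\|^2+R_t+Z_1$, and $nd_A/\sigma^2=R_t+Z_2$, where

$$\begin{aligned}Z_1(u)&=2t^{1/2}\epsilon^TA_u^2\theta+\epsilon^T(A_u^2-I)\epsilon-\operatorname{tr}(A_u^2-I)+2\zeta\operatorname{tr}S_u,\\ Z_2(u)&=-2t^{1/2}\epsilon^TS_uA_u\theta+\epsilon^TS_u^2\epsilon-\operatorname{tr}S_u^2 .\end{aligned}$$

Put $\Xi_j=\sup_u\{|Z_j(u)-Z_j(u_t)|-\Delta_t(u)/2\}$. Optimality of $\hat u$ gives $\Delta_t(\hat u)\le2\Xi_1$. Also, for every $u$,

$$n\sigma^{-2}\{d_A(\hat u)-d_A(u)\}\le\tfrac32\Delta_t(\hat u)+2\Xi_2 .$$

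Hence $\operatorname{reg}(\sigma)\le5E\Xi_1+2E\Xi_2$.

For $u<u'$, write $s=s_k(u)$ and $s'=s_k(u')$. Then

$$(s'-s)^2\le\rho\,(s'^2-s^2),\qquad(s'-s)^2\le\rho\,\{(1-s)^2-(1-s')^2\}.\tag{5.4}$$

For any ordered family, (5.4) holds with $\rho=1$. For a Tikhonov family it holds with $\rho=\min(1,|u-u'|)$, because $s'\le e^{u'-u}s$ and $1-s\le e^{u'-u}(1-s')$. We use the first value for Theorem 2 and the second for Theorem 1.

The functions $s^2$, $(1-s)^2$ and $s(1-s)$ are $2$-Lipschitz on $[0,1]$. Moreover $|\operatorname{tr}(S_u-S_{u'})|\le n^{1/2}\|S_u-S_{u'}\|_F$. So (F.1), (A.2) and (5.4) give

$$\|Z_j(u)-Z_j(u')\|_4^2\le C\big\{t\|(S_u-S_{u'})\theta\|^2+\|S_u-S_{u'}\|_F^2\big\}\le C\rho\,|w(u)-w(u')|,$$

where $w=v-tb$ is nondecreasing. The last expression is superadditive. Thus Lemma 2 applies to $2Z_j$, with $u^\circ=u_t$, $\Delta=\Delta_t$ and $e^2=C\rho|w(u)-w(u')|$.

Put $x=|v(u)-v_t|$. Since $t|b(u)-b(u_t)|\le x+\Delta_t(u)$,

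$$e(u,u_t)^2\le C\{\rho x+\Delta_t(u)\}.\tag{5.5}$$

For Theorem 1, the function $v$ is defined on all of $\mathbb R$, and $ds_k/du=s_k(1-s_k)$. Hence $v'=2\sum s_k^2(1-s_k)>0$ and $|v''|\le2v'$. Take the cells $J_k=[v(k),v(k+1)]$, for integers $k$. Neighbouring lengths differ by a factor of at most $e^2<9$. Since $v'$ varies by a bounded factor on unit intervals, the length $H$ in (5.1) is within constant factors of $|v(u)-v(u')|/\rho$. Consequently

$$c\rho\,|v(u)-v(u')|\le D(v(u),v(u'))^2\le C\rho\,|v(u)-v(u')|.\tag{5.6}$$

For Theorem 2, take cells of equal length $\ell=(1+\nu)^{2/3}$. If $x\ge\ell$, then $H\le3x$. So (5.1) gives $x\le\ell+3D^2$, where $D=D(v(u),v_t)$.

Put $\ell=0$ in the case of Theorem 1. In both cases, (5.5) shows that $\Delta_t(u)\le a\,e(u,u_t)$ implies $e(u,u_t)\le C(a+\ell^{1/2}+D)$. If also $D>a+\ell^{1/2}$, then $\Delta_t(u)\le CaD$, and so $D\le G_t(Ca)$. Therefore $g(a)\le C\{a+\ell^{1/2}+G_t(Ca)\}$, and Lemma 2 yields

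$$\operatorname{reg}(\sigma)\le C(1+\ell^{1/2}+\Gamma_t).$$

It remains to count the cells in Lemma 1, with $t_1=\sigma_0^{-2}$. For Theorem 1,
$$N\le3+\log\{\lambda_M(2\sigma_1)/\lambda_M(\sigma_0/2)\}.$$
For Theorem 2, $v_{4t_1}\le R^*_{4t_1}\le4\nu$, so $N\le3+4\nu/\ell$. These bounds give (3.1) and (3.2). ∎

### 5.3. Proof of Theorem 3

Fix $\sigma_0$ and let $\sigma\in[\sigma_0,2\sigma_0]$. Index the candidates by $\alpha=(T,u)$, and put $\Pi_T=K(|T|+1)\log n$. We apply Section 5.1 with the Tikhonov cells above and with

$$v(\alpha)=v(u)=\operatorname{tr}S_u^2,\qquad b(\alpha)=\|(I-P_\alpha)A_u\theta\|^2+8\sigma_0^2\Pi_T .$$

Neither function depends on $t$. Write $r_\alpha=t^{1/2}(I-P_\alpha)A_u\theta$. Then

$$R_t(\alpha)=\|r_\alpha\|^2+v(u)+\gamma\Pi_T,\qquad\gamma=8\sigma_0^2t\in[2,8].$$

The penalty in $R_t$ is deliberately larger than the one in (2.7). Let $\alpha^\circ=(T^\circ,u^\circ)$ be the minimizer of $R_t$, and put $F(\alpha)=\Delta_t(\alpha)+\Pi_T$.

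**Lemma 3.** *For all $\alpha=(T,u)$ and $\alpha'=(T',u')$,*

$$\|r_\alpha-r_{\alpha'}\|^2+\|A_ur_\alpha-A_{u'}r_{\alpha'}\|^2\le C\big\{D(v(u),v(u'))^2+F(\alpha)+F(\alpha')\big\},$$

*where $C$ is an absolute constant.*

**Proof.** Assume $u\le u'$, and put $\rho=\min(1,u'-u)$ and $F=F(\alpha)+F(\alpha')$. Let $U=T\cup T'$, $\beta=(U,u)$ and $\beta'=(U,u')$.

The range of $P_\beta$ contains that of $P_\alpha$. By Pythagoras' theorem,

$$\|r_\alpha-r_\beta\|^2+\Delta_t(\beta)=\Delta_t(\alpha)+\gamma(\Pi_U-\Pi_T)\le8F.\tag{5.7}$$

The same bound holds for $\alpha'$ and $\beta'$. It remains to compare $\beta$ with $\beta'$. These have the same penalty, so (5.7) gives

$$W:=\|r_\beta\|^2-\|r_{\beta'}\|^2\le v(u')-v(u)+8F.\tag{5.8}$$

Put $B=(\Omega+e^uI)^{-1}$, and define $B'$ in the same way from $u'$. Then $B=\lambda S_u$, $A_u=\Omega B$, and $0\le B-B'\le\rho B$. All these matrices commute.

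We have $r_\beta=By$ and $r_{\beta'}=B'y'$, where $y$ and $y'$ minimize $\|B\,\cdot\|$ and $\|B'\cdot\|$, respectively, over the same affine space $t^{1/2}\Omega\theta+V_U$. The difference $z=y-y'$ lies in $V_U$, so

$$z^TB^2y=z^TB'^2y'=0.\tag{5.9}$$

It follows that $W=W_1+W_2$, where

$$W_1=y^T(B^2-B'^2)y\ge0,\qquad W_2=\|B'z\|^2 .$$

Since $(B-B')^2\le\rho(B^2-B'^2)$, we have $\|(B-B')y\|^2\le\rho W$.

We also have $W_2\le7\rho W$. This is trivial if $\rho=1$. If $\rho<1$, then $B^2-B'^2\le(e^{2\rho}-1)B'^2\le7\rho B'^2$. By (5.9) and the Cauchy–Schwarz inequality,

$$W_2=-z^T(B^2-B'^2)y\le(7\rho W_2)^{1/2}W_1^{1/2},$$

which gives the claim.

Finally,

$$r_\beta-r_{\beta'}=(B-B')y+B'z,\qquad(A_u-A_{u'})r_\beta=A_u(B-B')y .$$

Both vectors have squared norm at most $C\rho W$. By (5.6) and (5.8), $\rho W\le CD(v(u),v(u'))^2+8F$. Combining this with (5.7), the triangle inequality and $0\le A_u,A_{u'}\le I$ proves the lemma. ∎

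**Reduction to one curve.** Let $\mathbf e_\alpha$ be orthonormal vectors, one for each candidate. For $\alpha\ne\alpha'$, the points

$$\big(\varphi(v(u)),\,F(\alpha)^{1/2}\mathbf e_\alpha\big)\quad\text{and}\quad\big(\varphi(v(u')),\,F(\alpha')^{1/2}\mathbf e_{\alpha'}\big)$$

have squared distance $D(v(u),v(u'))^2+F(\alpha)+F(\alpha')$. By Lemma 3, the map sending the point for $\alpha$ to $(r_\alpha,A_ur_\alpha)$ is $C$-Lipschitz. Extend it by (F.4), and let $(g_1(u),g_2(u))$ be its value at $(\varphi(v(u)),0)$. These nonrandom vectors satisfy

$$\begin{gathered}\|g_j(u)-g_j(u')\|\le CD(v(u),v(u')),\\ \|r_\alpha-g_1(u)\|+\|A_ur_\alpha-g_2(u)\|\le CF(\alpha)^{1/2}\quad\text{for every }\alpha=(T,u).\end{gathered}\tag{5.10}$$

**The stochastic terms.** Use (2.5) and $P_\alpha r_\alpha=0$ to expand the squares. Let $Q(\alpha)$ be the normalized criterion (2.7) minus $\|\epsilon\|^2$. Then

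$$\begin{aligned}Q(\alpha)&=R_t(\alpha)-(\gamma-1-\zeta)\Pi_T+Z_1(u)+N_1(\alpha),\\ nd_A(\alpha)/\sigma^2&=R_t(\alpha)-\gamma\Pi_T+Z_2(u)+N_2(\alpha),\end{aligned}$$

where now, with subscripts omitted,

$$\begin{aligned}Z_1&=2\epsilon^Tg_2+\epsilon^T(A^2-I)\epsilon-\operatorname{tr}(A^2-I)+2\zeta\operatorname{tr}S,\\ Z_2&=-2\epsilon^T(g_1-g_2)+\epsilon^TS^2\epsilon-\operatorname{tr}S^2,\\ N_1&=2\epsilon^T(Ar-g_2)-\|PA\epsilon\|^2,\\ N_2&=-2\epsilon^T\{(r-g_1)-(Ar-g_2)\}+\|P\epsilon\|^2-\|PS\epsilon\|^2 .\end{aligned}$$

Fix $\eta=10^{-3}$. By (5.4) and (5.6), $\|S_u-S_{u'}\|_F\le CD(v(u),v(u'))$. Hence (F.1), (A.2) and (5.10) give
$$\|Z_j(u)-Z_j(u')\|_4\le CD(v(u),v(u')).$$
Apply Lemma 2 to $Z_j/\eta$, with $\Delta(u)=\min_T\Delta_t(T,u)$. We obtain variables $\Xi_j\ge0$ such that, for all $\alpha=(T,u)$,

$$|Z_j(u)-Z_j(u^\circ)|\le\eta\Delta_t(\alpha)+\Xi_j,\qquad E\Xi_j\le C\Gamma_t.\tag{5.11}$$

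By (F.2) and (5.10), for each $\alpha$ and $y>0$, with probability at least $1-Ce^{-y}$,

$$|N_1(\alpha)|+|N_2(\alpha)|\le C\{(F(\alpha)y)^{1/2}+|T|+1+y\}\le\eta F(\alpha)+C(|T|+1+y).$$

There are at most $n^{q+1}$ candidates with $q$ cuts. Replace $y$ by $2(|T|+1)\log n+y$ and take a union bound. None of the constants depends on $K$. So, if $K_0$ is large enough, there is a variable $\xi\ge0$ with $E\xi\le C$ such that

$$|N_j(\alpha)|\le2\eta F(\alpha)+\xi\qquad\text{for all }\alpha\text{ and }j=1,2.\tag{5.12}$$

We also take $K_0\ge p/\eta$, and we put $\Xi=\Xi_1+\Xi_2+\xi$.

**The selected candidate.** Write $\hat\alpha$ for the minimizer of $Q$, with $\hat\Delta=\Delta_t(\hat\alpha)$ and $\hat\Pi=\Pi_{\hat T}$. From $Q(\hat\alpha)\le Q(\alpha^\circ)$, (5.11) and (5.12),

$$\hat\Delta\le(\gamma-1-\zeta)(\hat\Pi-\Pi_{T^\circ})+3\eta\hat\Delta+2\eta(\hat\Pi+\Pi_{T^\circ})+2\Xi .$$

On the event $\mathcal E=\{|\zeta|\le1/2\}$ we have $1/2\le\gamma-1-\zeta\le\gamma-1/2$. The total coefficient of $\Pi_{T^\circ}$ is then negative, and so

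$$(1-3\eta)\hat\Delta\le(\gamma-\tfrac12+2\eta)\hat\Pi+2\Xi .$$

Consider the two quantities $nd_A(\hat\alpha)/\sigma^2-Z_2(u^\circ)$ and $nd_M(\hat\alpha)/\sigma^2$. Use (5.11) and (5.12) for the first, and (2.6) for the second. On $\mathcal E$, each is at most

$$R_t^*+(1+3\eta)\hat\Delta-(\gamma-2\eta)\hat\Pi+\Xi\ \le\ R_t^*-\hat\Pi/4+4\Xi .$$

The last step uses $\gamma\le8$ and $\eta=10^{-3}$. Note that $\hat\Pi/4\ge|\hat T|\log n$.

By (A.2), the complement of $\mathcal E$ has probability at most $Cn^{-2}$. The candidate with all $n-1$ cuts has zero residual. Therefore the normalized residual sum of squares at $\hat\alpha$ satisfies

$$\mathrm{RSS}\le(1+\zeta)(2n+Kn\log n).$$

Both $nd_A(\hat\alpha)/\sigma^2$ and $\|r_{\hat\alpha}\|^2$ are at most $2\,\mathrm{RSS}+2\|\epsilon\|^2$. Also $\|M\|_F^2\le n$ and $|\hat T|\le n$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $CK\log n$ to each expectation in $\operatorname{exc}(\sigma)$.

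Next, $EZ_2(u^\circ)=0$, and (5.10) gives $EZ_2(u^\circ)^2\le CR_t^*\le CKn\log n$. Hence $|E[Z_2(u^\circ)1_{\mathcal E}]|\le CK\log n$ as well. We conclude that

$$\frac n{\sigma^2}\max\{Ed_A(\hat\alpha),Ed_M(\hat\alpha)\}+E|\hat T|\log n\le R_t^*+CK\log n+C\Gamma_t .$$

By (2.6), $R_t^*\le\min_\alpha\{nd_M(\alpha)/\sigma^2+8\Pi_T\}$. If $C_1$ is large enough, it follows that

$$\operatorname{exc}(\sigma)\le C\Gamma_t,\qquad1\le R_t^*\le nd^*(\sigma)/\sigma^2 .$$

By (A.3) there are at most $C\log n$ cells. The integral bound in Lemma 1 now gives (3.3). The pointwise bound, with $\sigma_0=\sigma$, gives (3.4). ∎

### 5.4. Proofs for the examples

**Proof of Proposition 1.** The choice $u=n$ shows that $\nu\le n$. Up to a term free of $u$, the normalized criterion is $\sum_{i\le u}X_i$, where $X_i=2-(\theta_i/\sigma+\epsilon_i)^2$. These variables are independent, with variances in $[2,22]$ and bounded third absolute moments. Their means are $5(i-i^*)/(n\sigma^2)$, where $i^*=n(1-\sigma^2/5)\in[n/5,4n/5]$. Hence

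$$\Delta_t(u)=\frac{5(u-i^*)^2}{2n\sigma^2}+O(1).$$

Put $\ell=\lfloor n^{2/3}\rfloor$, $u_1=\lfloor i^*\rfloor-\ell$ and $u_0=u_1-\ell$. Divide the values of $u-u_1\ge0$ into the ranges $[0,\ell]$ for $j=0$ and $(2^{j-1}\ell,2^j\ell]$ for $j\ge1$. On range $j$, the sum $\sum_{u_1<i\le u}X_i$ has mean at least $(c4^j-C)\ell^{1/2}$. For a large constant $L$, Kolmogorov's inequality gives

$$\Pr\Big(\min_{u\ge u_1}\sum_{u_1<i\le u}X_i\le-L\ell^{1/2}\Big)\le\sum_{j\ge0}\frac{C2^j}{(L+4^j)^2}\le\frac12 .$$

The sum $\sum_{u_0<i\le u_1}X_i$ is independent of this event. It has mean $O(\ell^{1/2})$ and variance of order $\ell$. By the Berry–Esseen theorem, for large $n$ it exceeds $L\ell^{1/2}$ with probability at least $c$.

Thus, with probability at least $c/2$, the criterion is larger at every $u\ge u_1$ than at $u_0$. In that case $\hat u<u_1$, and $\Delta_t(\hat u)\ge cn^{1/3}$. ∎

**Proof of Proposition 2.** For $p=1$, the matrix $\Omega$ has eigenvectors $\cos\{\pi k(i-\frac12)/n\}$ and eigenvalues

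$$\omega_k=4\sin^2(\pi k/2n),\qquad k=0,\dots,n-1.\tag{5.13}$$

Since $(2k/n)^2\le\omega_k\le(\pi k/n)^2$, the function $v(\lambda)=\operatorname{tr}S_\lambda^2$ satisfies $v(\lambda)\ge cn(1+\lambda)^{-1/2}$ and $v(n^2)\le2$.

In this proof, let $\theta$ be $t^{1/2}$ times the unit eigenvector with $k=n-1$, where $t\le11n$. The partial sums of $\theta$ are bounded by $C$. Without cuts, $nd_M(\lambda)=t+\Psi_t(\lambda)$, where

$$\Psi_t=v-tg,\qquad g(\lambda)=1-\Big(\frac{\lambda\omega_{n-1}}{1+\lambda\omega_{n-1}}\Big)^2\in\Big[\frac1{1+4\lambda},\frac2{1+\lambda}\Big].$$

Cuts change this little. On each segment, the range of $P$ is spanned by the orthogonal sequences $\cosh(\tau y)$ and $\sinh(\tau y)$. Here $y$ is the signed distance from the centre of the segment, and $2\lambda(\cosh\tau-1)=1$. Each such sequence $f$ is monotone on each half of the segment. Summation by parts gives $|f^T\theta|\le C\max_i|f_i|\le C\|f\|$. Thus $\|P\theta\|^2\le C(|T|+1)$. Since $A_\lambda\theta$ is a multiple of $\theta$ by a factor in $[0,1]$, (2.6) gives

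$$nd_M(T,\lambda)=t+\Psi_t(\lambda)+O(|T|+1).\tag{5.14}$$

Let $t^*=\min_\Lambda v/g$. We have $v/g\ge cn(1+\lambda)^{1/2}$ and $v(1)/g(1)\le5n$, so $cn\le t^*\le5n$. Choose a constant $\lambda_0$ such that $v/g\ge11n$ for $\lambda>\lambda_0$. Put $t_\pm=\{(t^*)^{1/2}\pm1\}^2\le11n$. Since $g\ge c$ for $\lambda\le\lambda_0$, the following hold for large $n$.

- At $t_+$, we have $\Psi\ge0$ for $\lambda>\lambda_0$, whereas $\min\Psi\le-cn^{1/2}$.
- At $t_-$, we have $\Psi\ge cn^{1/2}$ for $\lambda\le\lambda_0$, whereas $\min\Psi\le v(n^2)\le2$.

The two mean vectors are at distance $2$. For any selection rule, the Neyman–Pearson lemma gives

$$\Pr\nolimits_+(\hat\lambda>\lambda_0)+\Pr\nolimits_-(\hat\lambda\le\lambda_0)\ge2\Phi(-1),$$

where $\Phi$ is the standard normal distribution function. For one of the two signals, therefore, $E\Psi(\hat\lambda)-\min\Psi\ge cn^{1/2}$. This proves the assertion about $\operatorname{reg}(1)$.

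By (5.14) with $T=\emptyset$,
$$nd^*(1)\le t+\min\Psi+C+C_0\log n\le12n$$
for large $n$. Also by (5.14), for large $n$,

$$nd_M(\hat T,\hat\lambda)+|\hat T|\log n\ge t+\Psi(\hat\lambda)-C .$$

Hence $\operatorname{exc}(1)\ge cn^{1/2}-C-C_0\log n$, which completes the proof. ∎

## References

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Adv. Neural Inf. Process. Syst.* **22**, 46–54.

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 1092–1119.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Eubank, R. L. and Speckman, P. L. (1994). Nonparametric estimation of functions with jump discontinuities. In *Change-point Problems*, IMS Lecture Notes Monogr. Ser. **23**, 130–144.

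Friedrich, F., Kempe, A., Liebscher, V. and Winkler, G. (2008). Complexity penalized M-estimation: fast computation. *J. Comput. Graph. Statist.* **17**, 201–224.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48**, 629–654. arXiv:1705.06386.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86–101.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71**, 291–307.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77–108.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

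Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35**, 299–314.

Oehlert, G. W. (1992). Relaxed boundary smoothing splines. *Ann. Statist.* **20**, 146–160.

Oudshoorn, C. G. M. (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli* **4**, 15–33.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

Pelagatti, M. et al. (2026). Smoothing splines with some discontinuities. arXiv:2610.33137.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

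Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50**, 413–436.

Storath, M. and Weinmann, A. (2024). Smoothing splines for discontinuous signals. *J. Comput. Graph. Statist.* **33**, 651–664.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.

Wu, J. S. and Chu, C. K. (1993). Nonparametric function estimation and bandwidth selection for discontinuous regression functions. *Statist. Sinica* **3**, 557–576.
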